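\documentclass[12pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=2cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{What independent additive noise implies for posteriors and screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{ch2011}, \cite{ll2019} and \cite{heinsalu2020} show that under independent additive noise, a higher signal or passing a stricter cutoff can be bad news. This paper characterizes all joint distributions of the signal's rank and the posterior that such noise can approximate. The prior may be any distribution with a positive density on an interval, or with support on consecutive integers. If the rank is ignored, then the only restriction beyond Bayes' rule is that the information is the same on any two intervals of equal length.

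For priors on $[0,1]$, the lower of two independently drawn signals has a posterior mean higher by at least $\eta$ with probability at most $1-(\pi/2-o(1))\sqrt\eta$ as $\eta\to0$, and the constant is sharp. For the uniform prior on a finite set, an algorithm can decide which distributions of posteriors can be approximated if and only if the set lies in an arithmetic progression.
\end{abstract}

\section{Introduction}

\cite{ch2011} (CH) show that every nondegenerate bounded prior admits an independent additive noise under which the posterior after some signal first order stochastically dominates (FOSDs) the posterior after a higher one. \cite{ll2019} (LL) show that raising the pass mark of a noisy test can lower the average quality of those who pass. \cite{heinsalu2020} derives the second result from the first. He also obtains reversals for a wide range of signal pairs and for priors bounded on one side only.

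Each of these papers exhibits something that additive noise fails to exclude, which raises the question of what it does exclude. The answer is known at two extremes. Posteriors from an unrestricted signal need only average to the prior \citep{kg2011}. Posteriors from log-concave noise increase in the signal \citep{milgrom1981}.

The present paper answers the question for noise of arbitrary shape, up to taking limits. The object studied is the joint distribution of the percentile rank of the signal and the posterior. It determines the outcome of screening at each acceptance rate, the frequency of reversals and the value of the signal in any decision problem. Theorem~\ref{thm:main} covers every prior, bounded or not, that has a positive density on an interval or whose support consists of consecutive integers. It finds exactly three restrictions. Higher values pass each cutoff more often. The signal looks the same on any two intervals of equal length. Finally, for priors with a density, the rank determines the posterior wherever a cutoff is informative. Only the first restriction binds for a two-point prior, which yields all the limiting shapes that the bias of screening can take as the prior ranges over a bounded interval.

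Theorem~\ref{thm:sqrt} determines how robust reversals can be for a bounded prior. Nearly all pairs of signals can be FOSD-reversed, but requiring a gap of $\eta$ between the posterior means excludes a fraction of order $\sqrt\eta$ of the pairs. Theorem~\ref{thm:undecidable} shows that the equal spacing in Theorem~\ref{thm:main} matters. Already for the uniform prior on $\{0,1,\sqrt2\}$, no algorithm decides whether a given finite distribution of posteriors can be approximated by additive noise.

Some special cases have precedents. \cite{levine1970} studies when a change of scale turns given curves into translates of one another. \cite{av2023} realize every symmetric informative two-state experiment by additive noise. Translation experiments and the shift invariance of limit experiments are classical topics \citep{torgersen1972,lecam1986}. When the support is all of $\Z$ and ranks are ignored, Theorem~\ref{thm:main} is a counterpart of the approximation of stationary extreme-value processes by moving maxima \citep{hpy2002}. The proof adapts the Markov extension of locally translation invariant measures \citep{pivato2001,gkls2017} to signals that are ordered and whose likelihoods are defined only up to a factor. The author is not aware of an earlier characterization of the joint distribution of rank and posterior.

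Section~\ref{sec:main} proves the characterization. Section~\ref{sec:sqrt} bounds the frequency of large reversals, and Section~\ref{sec:finite} treats unevenly spaced supports.

\section{The ranks and posteriors that additive noise can generate}
\label{sec:main}

Table~\ref{tab:notation} lists the main symbols. \emph{Noise} means a random variable $\epsilon$ that is independent of $X$ and, unless stated otherwise, has a density.

\begin{table}[h!]
\centering
\caption{Notation.}
\label{tab:notation}
\begin{tabular}{clc}
\hline
This paper & Meaning & \cite{heinsalu2020}\\
\hline
$X$ & variable of interest & $X$\\
$\mu$, $\Theta$ & prior and its support & $F_X$, $[a,b]$\\
$Z=X+\epsilon$ & additive signal & $Z=X+\tilde\epsilon$\\
$R$ & percentile rank of the signal & --\\
$\rho$ & posterior & $F_{X|Z}(\cdot|z)$\\
$v_r(x)$ & $\Pr(R\le r\mid X=x)$ & --\\
\hline
\end{tabular}
\end{table}

A \emph{ranked signal} specifies, for each value of $X$, the distribution of a pair $(S,A)$. The score $S$ is real and is atomless under the prior. The further information $A$ lies in a standard Borel space. The rank is $R=F_S(S)$, the posterior is $\rho=\Pr(X\in\cdot\mid S,A)$, and the \emph{profile} $\Pi$ is the distribution of $(R,\rho)$. Any distribution of $(R,\rho)$ with $R$ uniform on $[0,1]$ and $\E\rho=\mu$ is a profile: draw $X$ from $\rho$ and let $(S,A)=(R,\rho)$.

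A profile is \emph{attainable} if it is a weak limit of profiles of signals $S=X+\epsilon$ with no further information. Attainable distributions of posteriors are defined in the same way. Distances between posteriors are Kantorovich distances for the cost $\min\{1,|x-x'|\}$. Distances between profiles are Kantorovich distances for the cost $|r-r'|$ plus the distance between the posteriors. These metrize weak convergence.

For a prior $\nu\ll\mu$, let $\Pi^\nu$ be the profile of the same ranked signal under $\nu$. Write $h=d\nu/d\mu$ and $\rho(h)=\int h\,d\rho$. By Bayes' rule, $\Pi^\nu$ is the image of the measure $\rho(h)\Pi(dr,d\rho)$ under
\begin{equation}
\label{eq:reweight}
(r,\rho)\mapsto\left(T(r),\frac{h\rho}{\rho(h)}\right),\qquad T(r):=\E[\rho(h);R\le r].
\end{equation}
Thus it depends only on $\Pi$ and $\nu$. The new rank $T$ is continuous, nondecreasing and onto $[0,1]$. When $\nu$ is uniform on a set $I$, write $\Pi^I$. Translating a profile means translating its posteriors and keeping its ranks.

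A nondegenerate prior is a \emph{grid prior} if $\Theta$ is an interval of $\Z$. It is a \emph{continuous prior} if $\Theta$ is an interval of $\R$ and $\mu$ has a density that is positive almost everywhere on $\Theta$. In both cases $\Theta$ may be unbounded. Functions on $\Theta$ that agree $\mu$-almost everywhere are identified. A rank $r$ is \emph{idle} if $v_r$ is constant, so that passing the cutoff $r$ says nothing about $X$.

\begin{thm}
\label{thm:main}
A profile $\Pi$ for a grid prior or a continuous prior is attainable if and only if the following hold.
\begin{itemize}
\item[(M)] Each $v_r$ is nonincreasing.
\item[(T)] If $I$ and $I+t$ are bounded subintervals of $\Theta$ with positive probability, then $\Pi^{I+t}$ is the translate of $\Pi^I$ by $t$.
\item[(P)] If the prior is continuous, then $\rho$ is almost surely a function of $R$ on the event that $R$ is not idle.
\end{itemize}
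\end{thm}

The proof uses two lemmas. The first collects continuity properties.

\begin{lemma}
\label{lem:cont}
(i) If two distributions of $(X,S,A)$ are within $\delta$ in total variation, then their profiles are within $5\delta$.

(ii) For $\nu\ll\mu$, the map $\Pi\mapsto\Pi^\nu$ is continuous on the profiles for $\mu$. It therefore preserves attainability.

(iii) Let $\mu$ have a density. Let $\Pi_j$ be the profile of $X+\epsilon_j$, where the cdfs $G_j$ of $\epsilon_j$ converge almost everywhere to a nondecreasing $G$. If $\Pi_j\to\Pi$, then under $\Pi$ the posterior is a function of the rank on the event $G(-\infty)<R<G(\infty)$. If $G$ is a cdf, with or without a density, then $\Pi_j$ converges to the profile of $X+\epsilon$ with $\epsilon\sim G$.
\end{lemma}
\begin{proof}
(i) Couple the two signals so that they coincide with probability at least $1-\delta$. A mismatch costs at most $2$. The cdfs of the scores differ by at most $\delta$. Let $Q,Q'$ be the distributions of the signals and $\rho,\rho'$ the posterior kernels. In total variation,
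\[
\int\|\rho-\rho'\|\,dQ\le\|Q\otimes\rho-Q'\otimes\rho'\|+\|Q'-Q\|\le2\delta .
\]
The three contributions sum to at most $5\delta$.

(ii) Let $h$ be continuous, bounded and bounded away from zero. If $\Pi_j\to\Pi$, then the functions $T_j$ in~\eqref{eq:reweight} converge to $T$ pointwise, hence uniformly, so $\Pi_j^\nu\to\Pi^\nu$. Such $h$ are dense among the densities in $L^1(\mu)$. By~(i), the general map is a uniform limit of continuous ones.

(iii) Let $p$ be the prior density. For bounded continuous $\phi$, define
\[
k^\phi(z)=\int\phi(z-y)p(z-y)\,dG(y),\qquad \rho_z(\phi)=\frac{k^\phi(z)}{k^1(z)},\qquad r(z)=\int G(z-x)p(x)\,dx ,
\]
and define $k_j^\phi,\rho_{j,z},r_j$ likewise from $G_j$. Then $r_j\to r$ pointwise. Also $k_j^\phi\to k^\phi$ locally in $L^1$. This is clear if $\phi p$ is replaced by a continuous function with compact support, and convolution with $dG_j$ or $dG$ does not increase the $L^1$ error of the replacement. Every subsequence thus has a further one along which $k_j^1(z)\to k^1(z)$ and $\rho_{j,z}\to\rho_z$ for almost every $z$ with $k^1(z)>0$.

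Let $\Pi_G$ be the image of $k^1(z)\,dz$ under $z\mapsto(r(z),\rho_z)$. By Fatou's lemma, $\liminf\int\Phi\,d\Pi_j\ge\int\Phi\,d\Pi_G$ for every bounded continuous $\Phi\ge0$. Because $r'=k^1$, the rank marginal of $\Pi_G$ is Lebesgue measure on $(G(-\infty),G(\infty))$, and under $\Pi_G$ the rank determines $z$. Any limit $\Pi$ dominates $\Pi_G$ and has the same mass on these ranks, so equals $\Pi_G$ there. If $G$ is a cdf, then $\Pi_G$ has mass one and $\Pi_j\to\Pi_G$.
\end{proof}

Parts (i) and (ii) also hold for distributions of posteriors, as is seen by attaching an independent uniform rank. The second lemma joins two ranked signals that agree where both are defined.

\begin{lemma}
\label{lem:glue}
Let $B_1,B_2$ be nonempty finite sets, or bounded real intervals of positive length. Let $\lambda$ be counting or Lebesgue measure respectively, and $B=B_1\cap B_2$. Let $\Pi_i$ be a profile for the uniform prior on $B_i$. If $\lambda(B)=0$ or $\Pi_1^B=\Pi_2^B$, then some profile $\Pi$ for the uniform prior on $B_1\cup B_2$ satisfies $\Pi^{B_i}=\Pi_i$ for $i=1,2$.
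\end{lemma}
\begin{proof}
If $\lambda(B)=0$, then use signal $i$ on $B_i$. Suppose $\lambda(B)>0$. Start from the measure $\lambda(B_i)\Pi_i$. When $\rho(B)>0$, replace $\rho$ by $\omega=\rho/\rho(B)$ and multiply its weight by $\rho(B)$. Otherwise keep $\omega=\rho$ and its weight. This gives a measure $Q_i$ on pairs $(r_i,\omega_i)$ with $\omega_i(B)\in\{0,1\}$ and $\int\omega_i\,dQ_i=\lambda|_{B_i}$.

Let $T_i$ be the rank of signal $i$ under the uniform prior on $B$. The part of $Q_i$ with $\omega_i(B)=1$ has image $\lambda(B)\Pi_i^B$ under $(T_i(r_i),\omega_i|_B)$. The two images are equal, so these two parts can be coupled, conditionally independently given their common image. In a coupled pair, $\omega_1$ and $\omega_2$ agree on $B$ and have a common extension $\omega$ to $B_1\cup B_2$.

In the remaining part of $Q_i$, extend $\omega_i$ by zero to obtain $\omega$, and define
\begin{equation}
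\label{eq:otherrank}
r_{3-i}:=\min\{r:T_{3-i}(r)=T_i(r_i)\}.
\end{equation}
Almost every coupled pair also satisfies~\eqref{eq:otherrank} for both $i$, because $T_1(r_1)=T_2(r_2)$ is uniformly distributed and each $T_i$ is flat at only countably many levels.

The sum $Q$ of the three parts satisfies $\int\omega\,dQ=\lambda|_{B_1\cup B_2}$. Let the signal $A=(r_1,r_2,\omega)$ and the state have joint distribution proportional to $Q(dr_1,dr_2,d\omega)\,\omega(dx)$, and let the score be $r_1+r_2$. Under the uniform prior on $B_i$, the uncoupled part of $Q_{3-i}$ never occurs. The posterior is $\omega_i$ normalized, and by~\eqref{eq:otherrank} the score is a strictly increasing function of $r_i$. The profile is therefore $\Pi_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} Additive signals satisfy (T), which passes to limits by Lemma~\ref{lem:cont}(ii). Let the profiles of $X+\epsilon_j$ converge to $\Pi$, and fix $r\in(0,1)$. Shift each noise so that the signal $0$ has rank $r$. By Helly's theorem, a subsequence of the noise cdfs converges pointwise to a nondecreasing $G$. For bounded continuous $\phi$, the quantity $\int\phi v_r\,d\mu=\E[\rho(\phi);R\le r]$ is continuous in the profile. Hence $v_r(x)=G(-x)$, which proves (M).

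If $r$ is not idle, then $G(-\infty)<\int v_r\,d\mu=r<G(\infty)$. For a continuous prior, Lemma~\ref{lem:cont}(iii) then gives an open interval around $r$ on which the posterior is a function of the rank. Countably many such intervals cover the ranks that are not idle, which proves (P).

\medskip
\emph{Sufficiency, Step 1: reduction to a uniform prior.} Let $I$ be a nondegenerate bounded closed subinterval of $\Theta$. Under $\Pi^I$, the function attached to the rank $T(r)$ is $v_r|_I$, and $T(R)$ determines $R$ almost surely. Thus $\Pi^I$ inherits (M), (T) and (P). If $\Pi^I$ is attainable, then so is $\Pi^{\mu(\cdot|I)}$ by Lemma~\ref{lem:cont}(ii). Using the same noises under $\mu$ approximates $\Pi$ to within $10(1-\mu(I))$, by Lemma~\ref{lem:cont}(i). Letting $\mu(I)\to1$ and rescaling, it suffices to treat the uniform prior on $\Theta=\{0,\dots,n\}$ or $\Theta=[0,1]$. Below, $t=1$ in the first case and $t\in(0,1)$ in the second.

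\medskip
\emph{Step 2: under (T), the distribution of posteriors is attainable.} By (T), the translates of $\Pi$ to $\Theta+kt$ and to $\Theta+(k+1)t$ agree on the overlap of these sets. Apply Lemma~\ref{lem:glue} repeatedly for $k=0,\dots,K-1$. The result is a signal $A$ about a variable $Y$ that is uniform on $\bigcup_{k=0}^K(\Theta+kt)$. Under the uniform prior on each $\Theta+kt$, this signal has the required distribution of posteriors, translated by $kt$.

Take $(Y,A)$ independent of $X$, and consider an observer of $D=Y-X$ and $A$. The probability that $D\in[0,Kt]$ tends to one as $K\to\infty$. Given such a $D$, the variable $Y=X+D$ is uniform on $\Theta+D$. If $D$ is a multiple of $t$, then the posterior about $X$ has exactly the required distribution. Otherwise its distribution is within $6t$ of the required one, by Lemma~\ref{lem:cont}(i) and a shift of at most $t$. The error vanishes as $K\to\infty$ and then, in the continuous case, $t\to0$.

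It remains to write the observation as one additive signal. Code $A$ as a number in $[0,1)$ and let $A_i=\lfloor2^iA\rfloor$. By martingale convergence, replacing $A$ by $A_i$ changes the posteriors arbitrarily little for large $i$. Let $\epsilon=LA_i-Y$, and on the grid add an independent uniform variable on $(0,1)$. This noise has a density. For large $L$, the signal $X+\epsilon$ reveals $(D,A_i)$ and nothing else about $X$.

\medskip
\emph{Step 3: $\Pi$ is attainable if no rank in $(0,1)$ is idle.} The set $\mathcal C=\{v_r:0\le r\le1\}$ is compact in $L^1(\mu)$, because $\|v_r-v_{r'}\|_1=|r-r'|$. Let $I=\Theta\cap(\Theta-t)$. Condition (T) implies
\[
\{v|_I:v\in\mathcal C\}=\{v(\cdot+t)|_I:v\in\mathcal C\}.
\]
Therefore $v_{1/2}$ can be extended, by steps of length $t$ in both directions, to a function $w$ on $\Z$ or $\R$ with $w(\cdot+kt)|_\Theta\in\mathcal C$ for all $k\in\Z$. It is nonincreasing by (M). In the continuous case, do this for $t=2^{-j}$ and pass to a pointwise limit by Helly's theorem. All dyadic translates of the limit restrict to elements of $\mathcal C$, hence all translates do.

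The limits of $w$ at $\pm\infty$ are distinct constants in $\mathcal C$, and the only such constants are $0$ and $1$. Thus $G(y)=w(-y)$, made right-continuous, is a cdf on $\Z$ or $\R$. For every $z$ in $\Z$ or $\R$ respectively, there is a rank $r_z$ such that
\begin{equation}
\label{eq:G}
G(z-x)=v_{r_z}(x),\qquad x\in\Theta .
\end{equation}

In the continuous case, let $Z=X+\epsilon$ with $\epsilon\sim G$. Integrating~\eqref{eq:G} gives $r_z=F_Z(z)$, so $(X,F_Z(Z))$ is distributed as $(X,R)$. By (P), $\rho=\Pr(X\in\cdot\mid R)$, so $Z$ has profile $\Pi$. Adding a vanishing normal variable to $\epsilon$ and applying Lemma~\ref{lem:cont}(iii) shows that $\Pi$ is attainable.

On the grid, let $J\sim G$ and $g_j=\Pr(J=j)$. By~\eqref{eq:G}, the event $R\in(r_{k-1},r_k]$ has probability $g_{k-x}$ given $X=x$. Define a ranked signal $E_k$ about $J$ on the set $W_k=\{j\in k-\Theta:g_j>0\}$ as follows. At $j$, it is distributed as $(R,\rho)$ conditional on $X=k-j$ and $R\in(r_{k-1},r_k]$.

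If $W_k\cap W_{k+1}$ is nonempty, then $E_k$ and $E_{k+1}$ have the same profile on it. To see this, use the prior proportional to $g_j$ on that set. The profile of $E_k$ is the part of $\Pi^I$ with ranks between
\[
\frac1n\sum_{x\in I}G(k-1-x)\quad\text{and}\quad\frac1n\sum_{x\in I}G(k-x),
\]
rescaled, with states relabeled by $j=k-x$. The profile of $E_{k+1}$ is the part of $\Pi^{I+1}$ between the same two ranks, relabeled by $j=k+1-x$. These coincide by (T), and by~\eqref{eq:reweight} they also coincide under the uniform prior.

The set $W_{k+1}$ meets $\bigcup_{i\le k}W_i$ only inside $W_k$. Lemma~\ref{lem:glue} therefore gives one ranked signal about $J$ that has the profile of $E_k$ on each nonempty $W_k$ with $|k|\le K$. At other values of $J$, let the score be uniform. Denote the rank of this signal by $U$ and its further information by $A$, and take $(J,U,A)$ independent of $X$.

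Consider the ranked signal $(X+J+U,A)$ about $X$. The event $X+J=k$ occupies the ranks $(r_{k-1},r_k]$. On this event, $J=k-X$ has distribution proportional to $g_j$ on $W_k$, and $(U,A)$ has the profile of $E_k$. The profile of the whole signal thus equals $\Pi$ on the ranks $(r_{-K-1},r_K]$, and converges to $\Pi$ as $K\to\infty$.

To absorb $A$ into the noise, take $A_i$ as in Step~2 and an independent $V$ uniform on $(0,1)$, and let
\[
\epsilon_i=J+2^{-i}\lfloor2^iU\rfloor+4^{-i}(A_i+V).
\]
The signal $X+\epsilon_i$ reveals exactly $X+J$, $\lfloor2^iU\rfloor$, $A_i$ and $V$. It is within $2^{-i}$ of $X+J+U$, so the ranks converge as $i\to\infty$. The posteriors converge by the martingale convergence theorem.

\medskip
\emph{Step 4: the general case.} The idle ranks form a closed set containing $0$ and $1$. Fix $\eta>0$, and mark the least and the greatest idle rank in each interval $[i\eta,(i+1)\eta]$ that contains one. The marks divide $[0,1]$ into finitely many blocks. Each block has length at most $\eta$ or has no idle rank in its interior.

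The event that $R$ lies in a given block is independent of $X$, and the map $T$ in~\eqref{eq:reweight} fixes the endpoints of the block. The profile conditional on the block therefore satisfies (M), (T) and (P). For a block with no idle interior rank, Step~3 gives a noise that approximates this profile. For any other block, Step~2 gives a noise that approximates its distribution of posteriors. By Lemma~\ref{lem:cont}(i), these noises may be taken bounded.

Now choose block $i$ with probability equal to its length, and use its noise plus $iL$. For large $L$, the signals from different blocks have disjoint ranges, in the correct order. Within a short block the rank is wrong by at most $\eta$. The resulting profile can thus be brought within $2\eta$ of $\Pi$.
\end{proof}

Condition (P) does not follow from the other two. Let the score be $X$ plus centered normal noise whose variance is $1$ or $2$ according to an independent coin toss, and let the toss be observed. This signal satisfies (M) and (T). Its profile is attainable for every grid prior and for no continuous prior.

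Ignoring ranks gives the counterpart of Bayes plausibility for additive noise.

\begin{cor}
\label{cor:posteriors}
For a grid prior or a continuous prior, a distribution of posteriors that averages to the prior is attainable if and only if it satisfies (T) with the ranks omitted.
\end{cor}
\begin{proof}
Necessity follows from Lemma~\ref{lem:cont}(ii). For sufficiency, attach an independent uniform rank. Every rank is then idle, so (M) and (P) hold, and Theorem~\ref{thm:main} applies.
\end{proof}

For example, the information in several reports $X+\epsilon_1,\dots,X+\epsilon_k$, with errors jointly independent of $X$, can be approximated by one additive report. An exact pass--fail test at an interior threshold cannot be approximated once $\Theta$ has three or more points. It is informative on one interval and uninformative on another of the same length.

The next corollary describes the bias of screening of LL in full. The \emph{screening curve} $e(q)=\E[X\mid R>1-q]$ is the average quality of the accepted at acceptance rate $q\in(0,1]$.

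\begin{cor}
\label{cor:curves}
Fix $a<m<b$. A function $e$ on $(0,1]$ is a pointwise limit of screening curves of additive signals, with priors on $[a,b]$ of mean $m$, if and only if two conditions hold. First, $e(q)\ge e(1)=m$ for all $q$. Second, the function $qe(q)$, set to zero at $q=0$, has all its difference quotients in $[a,b]$. The prior on $\{a,b\}$ suffices for every such $e$.
\end{cor}
\begin{proof}
The probability of passing increases in $X$, so $e(q)\ge m$. A difference quotient of $qe(q)$ is the mean of $X$ on an interval of ranks. Both conditions pass to limits.

Conversely, take the prior on $\{a,b\}$ with mean $m$, which is a grid prior after rescaling. At rank $r$, assign the posterior whose mean is the derivative of $qe(q)$ at $q=1-r$. This profile has screening curve $e$. With two states, (T) is vacuous and (M) is equivalent to $e\ge m$. The profile is thus attainable, and $e(q)$ is continuous in the profile.
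\end{proof}

\section{Limiting the frequency of large reversals}
\label{sec:sqrt}

Corollary~\ref{cor:curves} allows the screening curve to slope the wrong way at nearly all acceptance rates. Condition (M), which additive signals satisfy under every prior, nevertheless limits how large most reversals can be. To state the limit, draw two independent copies of $(X,Z)$. Call the pair \emph{$\eta$-reversed} if the posterior mean after the lower signal exceeds that after the higher signal by at least $\eta$.

\begin{thm}
\label{thm:sqrt}
Let $\eta\to0$.

(i) Uniformly over all priors on $[0,1]$ and all noises, the pair is $\eta$-reversed with probability at most $1-(\frac\pi2-o(1))\sqrt\eta$.

(ii) Fix a prior on $[0,1]$ with mean $m$ and variance $\sigma^2>0$. There are noises, depending on $\eta$, such that with probability at least
\[
1-\left(\frac\pi2\,\frac{\sqrt{1-m}}{\sigma}+o(1)\right)\sqrt\eta ,
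\]
the pair is $\eta$-reversed and the posterior after the lower signal strictly FOSDs the other.

For a prior on $\{0,1\}$, $\sqrt{1-m}/\sigma=1/\sqrt m$. Taking $m$ near $1$ shows that the constant in (i) is sharp.
\end{thm}
\begin{proof}
(i) Let $\delta$ be the probability that the pair is not $\eta$-reversed. Assume $\delta\le2\sqrt\eta$, since otherwise there is nothing to prove. Let $M=\E[X\mid Z]$ and $m=\E M$. By (M), $\E[M-m;R\le r]\le0$ for all $r$, with equality at $r=1$. Hence
\begin{equation}
\label{eq:psi}
\E[(M-m)\psi(R)]\le0\quad\text{for every bounded nonincreasing }\psi .
\end{equation}
Let $\Delta$ be the posterior mean after the higher signal minus that after the lower. By~\eqref{eq:psi}, $\E\Delta=4\operatorname{Cov}(M,R)\ge0$. Therefore $\E|M-m|\le\E|\Delta|\le2\E\Delta^+\le2\delta$.

Let $Q$ be the percentile rank of the signal in order of decreasing $M$, with ties broken by $Z$. Then $Q$ is uniform. The rankings $Q$ and $R$ agree on any $\eta$-reversed pair. Given one signal, the pair thus fails to be $\eta$-reversed with probability at least $|Q-R|$. In particular, $\E|Q-R|\le\delta$.

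Fix $\gamma\in(0,\frac14)$. Constants in $O(\cdot)$ below depend only on $\gamma$. Call a signal \emph{good} if $Q<\gamma$, \emph{bad} if $Q>1-\gamma$, and \emph{middle} otherwise. By Markov's inequality, $|M-m|\le2\delta/\gamma$ at middle signals. Given one signal, let $c$ be the probability that the other is middle and the pair is not $\eta$-reversed. Then $c\ge|Q-R|-2\gamma$ and
\begin{equation}
\label{eq:split}
\delta\ge\Pr(\text{both middle},\,|\Delta|<\eta)+2\E[c;\text{bad}]+2\E[c;\text{good}].
\end{equation}

Let $q=\Pr(M>m)$, and suppose $q>2\gamma$. Apply~\eqref{eq:psi} to
\[
\psi(r)=(1-r-3\gamma)^+\min\{1,(q-r)^+/\gamma\},
\]
which has Lipschitz constant at most $2/\gamma$. Good signals contribute a nonnegative amount. At bad signals, $(m-M)\psi(R)\le mc$. At middle signals, replacing $\psi(R)$ by $\psi(Q)$ changes the expectation by at most $4\delta^2/\gamma^2=O(\eta)$, and $(M-m)\psi(Q)\ge0$. Hence
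\begin{equation}
\label{eq:bad}
(m+\gamma)\E[c;\text{bad}]\ge\E[(M-m)(1-Q-3\gamma)^+;\gamma\le Q\le q-\gamma]-O(\eta).
\end{equation}

For $i\ge0$, let $s_i$ be the point of $[\gamma,q-\gamma]$ nearest to $\Pr(M>m+i\eta)$. Define
\[
\Psi_\gamma(s)=2\int_\gamma^s(1-u-3\gamma)^+du,\qquad a_\gamma(q)=\int_\gamma^{q-\gamma}\sqrt{\Psi_\gamma(s)}\,ds .
\]
Twice the expectation on the right of~\eqref{eq:bad} is at least $\eta\sum_{i\ge1}\Psi_\gamma(s_i)$, and $\Psi_\gamma(s_0)\le1$. Two signals with $Q\in(s_{i+1},s_i)$ are both middle, have means above $m$ and satisfy $|\Delta|<\eta$. These pairs and the bad signals together contribute to~\eqref{eq:split} at least
\[
\sum_{i\ge0}\left[(s_i-s_{i+1})^2+\frac{\eta\,\Psi_\gamma(s_i)}{m+\gamma}\right]-O(\eta)\ \ge\ \frac{2\sqrt\eta\,a_\gamma(q)}{\sqrt{m+\gamma}}-O(\eta).
\]
The inequality uses $x^2+y^2\ge2xy$ and the monotonicity of $\Psi_\gamma$. For $q\le2\gamma$, the final bound holds trivially with $a_\gamma(q):=0$.

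Replacing $(X,Z)$ by $(1-X,1-Z)$ bounds the contribution of the good signals and of the pairs with means below $m$. The bound has $1-m$ in place of $m$ and $q'=\Pr(M<m)$ in place of $q$. Adding the two and using H\"older's inequality gives
\[
\frac{\delta}{\sqrt\eta}\ge\frac{2}{\sqrt{1+2\gamma}}\left(a_\gamma(q)^{2/3}+a_\gamma(q')^{2/3}\right)^{3/2}-O(\sqrt\eta).
\]
Here $q+q'\ge1-\sqrt\delta$, because $\Pr(M=m)^2\le\delta$. As $\gamma\to0$, uniformly in $q$,
\[
a_\gamma(q)\to\int_0^q\sqrt{2s-s^2}\,ds=q^{3/2}\int_0^1\sqrt{2u-qu^2}\,du\ge\frac\pi4q^{3/2}.
\]
Letting $\eta\to0$ and then $\gamma\to0$ proves (i).

\medskip
(ii) The building block is exponential noise, which also appears in \cite{heinsalu2020}. With rate $\theta$, every signal above $1$ gives the posterior $\mu_\theta(dx)\propto e^{\theta x}\mu(dx)$. A signal $z<1$ gives $\mu_\theta(\cdot\mid X\le z)$, which $\mu_\theta$ weakly FOSDs. Such signals have probability at most $\theta(1-m)$.

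Let $h=\sqrt{\eta(1-m)}/\sigma$, $n=\lceil\pi/(2h)\rceil$, $s_i=1-\cos\frac{i\pi}{2n}$ and $\alpha_i=s_i-s_{i-1}$. For $i=1,\dots,n$, choose $\theta_i$ so that $\mu_{\theta_i}$ has mean $m+(n+1-i)\eta$. Since $n\eta\to0$, this is possible for small $\eta$, and $\theta_i=(1+o(1))(n+1-i)\eta/\sigma^2$ uniformly in $i$.

With probability $\alpha_i$, let the noise be $iL$ plus an exponential variable with rate $\theta_i$, conditioned to be at most $L-1$. The signals from component $i$ lie in $[iL,(i+1)L]$. Those in the last unit of this interval have arbitrarily small probability for large $L$, and are ignored. The others give the posteriors just described.

The distributions $\mu_{\theta_i}$ decrease in $i$ in the FOSD order. The pair therefore has both required properties unless its signals come from the same component, or the lower signal lies in the first unit of its interval. Up to an error that vanishes as $L\to\infty$, the probability of failure is at most
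\[
\sum_i\alpha_i^2+2(1-m)\sum_i\theta_i\alpha_i(1-s_i).
\]
Let $\Psi(s)=2s-s^2$, so that $\Psi(s_i)=\sin^2\frac{i\pi}{2n}$. Then $\alpha_i^2\le h^2\Psi(s_i)$ and $2\alpha_i(1-s_i)\le\Psi(s_i)-\Psi(s_{i-1})$. Summation by parts bounds the probability of failure by
\[
(2+o(1))h^2\sum_{i=1}^n\Psi(s_i)=(1+o(1))h^2(n+1)=\left(\frac\pi2+o(1)\right)h. \qedhere
\]
\end{proof}

\section{Variable of interest with unevenly spaced values}
\label{sec:finite}

Let the prior be uniform on a fixed finite set $\Theta\subset\R$ with at least two points. A \emph{belief table} is a finite list of full-support posteriors and their probabilities, all rational, that averages to the prior. This section asks whether attainability of a belief table can be checked.

Translate $\Theta$ to contain $0$, and let $\Gamma$ be the additive group that it generates. Then $\Gamma$ is isomorphic to $\Z^d$, with $d=1$ exactly when $\Theta$ lies in an arithmetic progression. A \emph{window} is a set $w+\Theta$ with $w\in\Gamma$. Any two windows are linked by a finite chain of overlapping windows. The following lemma extracts a likelihood function on all of $\Gamma$ from a sequence of noises.

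\begin{lemma}
\label{lem:limit}
If a belief table $\tau$ is attainable, then there is a random function $\ell:\Gamma\to[0,\infty)$ with $\E\ell(y)=1$ for all $y$ and with the following properties.

(i) For finite $B\subset\Gamma$, let $\ell(B)=\sum_{y\in B}\ell(y)$. The distribution of $\ell|_B/\ell(B)$, weighted by $\ell(B)/|B|$, is attainable for the uniform prior on $B$. If $B$ is a window, then it is the translate of $\tau$.

(ii) Almost surely, either $\ell\equiv0$, or $(\ell(w+x))_{x\in\Theta}$ is a positive multiple of a listed posterior for every $w\in\Gamma$.
\end{lemma}
\begin{proof}
Let $f_j$ be noise densities that attain $\tau$ in the limit. Fix a probability $\nu$ on $\Gamma$ that is positive at every point. Draw $Z_j$ from the density $k_j(z)=\sum_y\nu(y)f_j(z-y)$ and let $\ell_j(y)=f_j(Z_j-y)/k_j(Z_j)$. The functions $\ell_j$ lie in the compact space $\prod_y[0,1/\nu(y)]$, so a subsequence converges in distribution to some $\ell$.

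If $\phi$ is continuous and homogeneous of degree one on $[0,\infty)^B$, then
\[
\E\phi(\ell_j|_B)=\int\phi\big((f_j(z-y))_{y\in B}\big)\,dz .
\]
This is $|B|$ times the expectation of $\phi$ at the posterior, under the uniform prior on $B$. Passing to the limit proves $\E\ell(y)=1$ and (i). By (i), on each window $\ell$ is almost surely zero or a positive multiple of a listed posterior. Listed posteriors have full support and windows are linked, so the same alternative holds on all windows.
\end{proof}

The negative part of the next theorem rests on the theorem of \cite{berger1966}: no algorithm decides whether translates of finitely many unit squares with labeled sides can tile the plane with adjacent labels matching. Tilings have been used to prove undecidability results about stationary random fields \citep{pivato2001,gkls2017,wn2018} and periodic satisfiability problems \citep{freedman1998}.

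Two obstacles arise here. A belief table must specify exact probabilities, although the frequencies of the tiles are unknown. This is handled by permuting three colors at random, a device borrowed from the zero-knowledge proof of \cite{gmw1991}. In addition, a posterior shows likelihoods only up to a factor, which is handled by coding with primes.

\begin{thm}
\label{thm:undecidable}
Fix the uniform prior on a finite set $\Theta$ with at least two points. There is an algorithm that decides whether a given belief table is attainable if and only if $\Theta$ is contained in an arithmetic progression.
\end{thm}
\begin{proof}
Suppose $d=1$. Normalize so that $\Gamma=\Z$ and $\Theta\subset B=\{0,\dots,n\}$. Cover $B$ by a finite linked family of windows. An assignment of listed posteriors to these windows is consistent with at most one positive function on their union, up to a factor. Trying all assignments yields a finite computable set of rational posteriors on $B$.

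By Lemma~\ref{lem:limit}, if $\tau$ is attainable, then some distribution on this finite set averages to the uniform prior on $B$, satisfies (T), and induces $\tau$ under the uniform prior on $\Theta$. The converse follows from Corollary~\ref{cor:posteriors} and Lemma~\ref{lem:cont}(ii). By~\eqref{eq:reweight}, the three requirements are finitely many rational linear equations in the probabilities. Linear programming decides whether they have a nonnegative solution.

Now suppose $d\ge2$, and identify $\Gamma$ with $\Z^d$. From a set of tiles, the following steps compute a belief table that is attainable if and only if the set tiles the plane.

\medskip
\emph{Step 1: a periodic graph.} Introduce a Boolean variable for each cell of the plane and each tile. A tiling exists if and only if the following clauses can be satisfied: each cell has a tile, and no two neighboring cells have mismatched tiles.

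Apply the standard reduction from satisfiability to $3$-coloring \citep{gjs1976}. It uses a finite gadget for each variable and each clause, attached to a reference triangle whose colors stand for true, false and neutral. To keep the graph periodic, give each cell its own reference triangle. Force corresponding vertices of neighboring triangles to have the same color by joining both of them to both ends of a new edge.

Draw the graph periodically, with polygonal edges in general position. Remove the crossings with the crossover gadget of the same paper. This is a plane graph with four outer terminals, in which a coloring of the terminals extends if and only if opposite terminals have equal colors. If $d>2$, then repeat the drawing in parallel planes. The result is a simple $\Z^d$-periodic graph $H$, with finitely many vertices and edges per period and no isolated vertex, drawn in $\R^d$ without crossings. It is $3$-colorable if and only if the tiles tile the plane.

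\medskip
\emph{Step 2: regions.} For large $N$, the vertices $u$ of $H$ can be given disjoint nonempty finite regions $C_u\subset\Z^d$, with $C_{u+y}=C_u+Ny$ for $y\in\Z^d$, such that:
\begin{itemize}
\item[(a)] any two points of a region are joined by a path in the region whose consecutive points share a window;
\item[(b)] two distinct regions meet a common window if and only if their vertices are adjacent, and no window meets three regions.
\end{itemize}
To construct them, enlarge the drawing by the factor $N$ and round the vertices to lattice points. Follow each edge $uv$ by a lattice path with steps in $\Theta-\Theta$ that tracks it within a distance independent of $N$. This is possible because these steps generate $\Z^d$. Erase the loops of the path. Give to $C_u$ the remaining points that track the half of the edge at $u$, and give the others to $C_v$. Make all choices periodically.

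Two half-edges at different vertices are a distance of order $N$ or more apart, unless they are the halves of one edge. In that case their points are disjoint because the path has no loops. This proves disjointness, (a) and (b) for large $N$. The properties are finitely checkable, so a suitable $N$ can be computed. Also take $N$ larger than twice the diameter of $\Theta$ in $\Z^d$.

\medskip
\emph{Step 3: the belief table.} A \emph{letter} is a pair consisting of a position in $\Z^d/N\Z^d$ and a color in $\{0,1,2,3\}$. Identify the letters with distinct primes, so that the four letters with a given position are consecutive primes.

Define a random \emph{pattern} $s=(s(x))_{x\in\Theta}$ as follows. Draw $\xi$ uniformly from $\{0,\dots,N-1\}^d$. Give the regions that meet $\xi+\Theta$, of which there are at most two, distinct colors from $\{1,2,3\}$ uniformly at random. Give color $0$ to points outside all regions. Let $s(x)$ be the letter with the position and color of $\xi+x$.

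The mean $\bar s=\E s(x)$ does not depend on $x$. Assign to the posterior $s/\sum_xs(x)$ the probability $\Pr(s)\sum_xs(x)/(|\Theta|\bar s)$. This defines a belief table $\tau$. The entries of a pattern are distinct primes, so the posterior determines the pattern.

\medskip
\emph{Step 4: if $H$ is $3$-colorable, then $\tau$ is attainable.} Fix a coloring and permute its colors uniformly at random. Color each region as its vertex, write the letters on $\Z^d$, and shift the array by an independent copy of $\xi$. By (b), the resulting random array $\zeta$ is distributed as $s$ on every window.

Let $Y$ be uniform on a large cube $B\subset\Z^d$. Given $Y=y$, let the signal $A$ equal the array $\kappa$ on $B$ with probability $\Pr(\zeta|_B=\kappa)\kappa(y)/\bar s$. Under the uniform prior on any window inside $B$, this signal generates the translate of $\tau$.

Take $(Y,A)$ independent of $X$. The window $Y-X+\Theta$ lies inside $B$ with probability tending to one as $B$ grows, so observing $(Y-X,A)$ generates $\tau$ in the limit. Regard $Y$ as a real number again, and number the finitely many values of $A$. For large $L$, the noise $LA-Y$ plus a sufficiently small independent uniform variable conveys exactly this information.

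\medskip
\emph{Step 5: if $\tau$ is attainable, then $H$ is $3$-colorable.} Take $\ell$ from Lemma~\ref{lem:limit} and work on the event $\ell\not\equiv0$, which has positive probability. For each $w$, there is a unique pattern $s_w$ proportional to $(\ell(w+x))_{x\in\Theta}$. Let $p(w)$ be the position of $s_w(0)$, so that $s_w(x)$ has position $p(w)+x$.

Let $x,x+\alpha,x+\beta\in\Theta$ with $\alpha,\beta$ linearly independent in $\Z^d$. Any two of the points $w+x+\alpha$, $w+x+\beta$ and $w+x+\alpha+\beta$ share a window. Multiplying the ratios of $\ell$ around this triangle gives
\[
s_w(x+\alpha)\,s_{w+\alpha}(x+\beta)\,s_{w+\beta}(x)=s_w(x+\beta)\,s_{w+\alpha}(x)\,s_{w+\beta}(x+\alpha).
\]
By unique factorization, the three primes on the left match those on the right. Two entries of the same pattern differ, so only two matchings are possible:
\begin{align}
s_w(x+\alpha)&=s_{w+\alpha}(x), & s_{w+\alpha}(x+\beta)&=s_{w+\beta}(x+\alpha), & s_{w+\beta}(x)&=s_w(x+\beta);\label{eq:right}\\
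s_w(x+\alpha)&=s_{w+\beta}(x+\alpha), & s_{w+\alpha}(x+\beta)&=s_w(x+\beta), & s_{w+\beta}(x)&=s_{w+\alpha}(x).\label{eq:wrong}
\end{align}
Let $\chi(w)=1$ in case~\eqref{eq:right} and $\chi(w)=0$ in case~\eqref{eq:wrong}. Comparing positions yields $p(w+\alpha)=p(w)+\chi(w)\alpha$ and $p(w+\beta)=p(w)+\chi(w)\beta$. Computing $p(w+\alpha+\beta)$ in two ways gives
\[
[\chi(w)-\chi(w+\beta)]\alpha+[\chi(w+\alpha)-\chi(w)]\beta\equiv0\pmod N .
\]
By the choice of $N$, this vector is zero. Linear independence implies $\chi(w+\alpha)=\chi(w)$ for all $w$.

Suppose $\chi(w)=0$ for some $w$. Then $p(w+k\alpha)=p(w)$ for all $k\in\Z$. Each ratio $\ell(w+x+(k+1)\alpha)/\ell(w+x+k\alpha)$ is then a letter with position $p(w)+x+\alpha$ divided by a letter with position $p(w)+x$. By the choice of the primes, these finitely many quotients are all above one or all below one. Thus $\ell(w+x+k\alpha)\to\infty$ as $k\to\infty$ or as $k\to-\infty$. Since $\E\ell(y)=1$ for all $y$, Fatou's lemma shows that this has probability zero. So almost surely~\eqref{eq:right} holds for all $w$ and all such triples.

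Because $d\ge2$, any two distinct points $x,x+\alpha$ of $\Theta$ belong to such a triple. The first equation in~\eqref{eq:right} then says that overlapping windows assign the same letter to each common point. The patterns therefore form one array of letters on $\Z^d$. The position of the letter at $y$, minus $y$, is constant modulo $N$ on each window, hence everywhere. Shift the array to make this constant zero. By (a), each region then has a single color in $\{1,2,3\}$. By (b), the regions of adjacent vertices have different colors. Thus $H$ is $3$-colorable.

An algorithm for attainability would therefore decide the tiling problem, contradicting Berger's theorem.
\end{proof}

\section{Discussion}

The reversals of CH, LL and \cite{heinsalu2020} arise because additive noise orders the chances of passing a cutoff, but places no direct order on the posteriors. An editor who knows only that a referee's score equals a bounded quality plus independent noise can be sure that the accepted papers are on average at least as good as the submitted ones. Corollary~\ref{cor:curves} shows that, up to limits, nothing more about the screening curve follows beyond the bounds on quality. Theorem~\ref{thm:sqrt} adds that nearly all comparisons of two papers can be reversed, but only by small margins.

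The assumption of additive noise has its force elsewhere. For the priors in Theorem~\ref{thm:main}, it makes the signal equally informative in all parts of the range. A researcher who observes only the distribution of posterior beliefs can test (T). By Corollary~\ref{cor:posteriors}, Bayesian beliefs that pass this test can be matched arbitrarily closely by some noise. Similarly, a designer who can only add independent noise can approximate exactly those information policies that satisfy (T).

The results have two limitations. Attainability is defined by limits, so Theorem~\ref{thm:main} does not say which profiles a single noise generates exactly, and Theorem~\ref{thm:undecidable} does not rule out tests with a fixed positive tolerance. Also, the noises constructed here generally have many modes. They can be taken bounded and mean zero, but the characterization under the symmetric unimodal noise used by CH is left open.

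\begin{thebibliography}{99}
\bibitem[Awan and Vadhan(2023)]{av2023} Awan, J. and S. Vadhan (2023). Canonical noise distributions and private hypothesis tests. \emph{Annals of Statistics} 51, 547--572.
\bibitem[Berger(1966)]{berger1966} Berger, R. (1966). The undecidability of the domino problem. \emph{Memoirs of the American Mathematical Society} 66.
\bibitem[Chambers and Healy(2011)]{ch2011} Chambers, C.~P. and P.~J. Healy (2011). Reversals of signal-posterior monotonicity for any bounded prior. \emph{Mathematical Social Sciences} 61, 178--180.
\bibitem[Freedman(1998)]{freedman1998} Freedman, M.~H. (1998). $K$-sat on groups and undecidability. \emph{Proceedings of the 30th ACM Symposium on Theory of Computing}.
\bibitem[Garey et~al.(1976)]{gjs1976} Garey, M.~R., D.~S. Johnson, and L. Stockmeyer (1976). Some simplified NP-complete graph problems. \emph{Theoretical Computer Science} 1, 237--267.
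\bibitem[Goldreich et~al.(1991)]{gmw1991} Goldreich, O., S. Micali, and A. Wigderson (1991). Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. \emph{Journal of the ACM} 38(3).
\bibitem[Goldstein et~al.(2017)]{gkls2017} Goldstein, S., T. Kuna, J.~L. Lebowitz, and E.~R. Speer (2017). Translation invariant extensions of finite volume measures. \emph{Journal of Statistical Physics} 166. arXiv:1508.04448.
\bibitem[Hall et~al.(2002)]{hpy2002} Hall, P., L. Peng, and Q. Yao (2002). Moving-maximum models for extrema of time series. \emph{Journal of Statistical Planning and Inference} 103, 51--63.
\bibitem[Heinsalu(2020)]{heinsalu2020} Heinsalu, S. (2020). Reversals of signal-posterior monotonicity imply a bias of screening. \emph{Journal of Economic Theory} 188, 105073. arXiv:1910.03117.
\bibitem[Kamenica and Gentzkow(2011)]{kg2011} Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101, 2590--2615.
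\bibitem[Lagziel and Lehrer(2019)]{ll2019} Lagziel, D. and E. Lehrer (2019). A bias of screening. \emph{American Economic Review: Insights} 1, 343--356.
\bibitem[Le~Cam(1986)]{lecam1986} Le~Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
\bibitem[Levine(1970)]{levine1970} Levine, M.~V. (1970). Transformations that render curves parallel. \emph{Journal of Mathematical Psychology} 7, 410--443.
\bibitem[Milgrom(1981)]{milgrom1981} Milgrom, P.~R. (1981). Good news and bad news: Representation theorems and applications. \emph{Bell Journal of Economics} 12, 380--391.
\bibitem[Pivato(2001)]{pivato2001} Pivato, M. (2001). Building a stationary stochastic process from a finite-dimensional marginal. \emph{Canadian Journal of Mathematics} 53, 382--413.
\bibitem[Torgersen(1972)]{torgersen1972} Torgersen, E.~N. (1972). Comparison of translation experiments. \emph{Annals of Mathematical Statistics} 43, 1383--1399.
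\bibitem[Wang and Navascu\'es(2018)]{wn2018} Wang, Z. and M. Navascu\'es (2018). Two-dimensional translation-invariant probability distributions: Approximations, characterizations and no-go theorems. \emph{Proceedings of the Royal Society A} 474. arXiv:1703.05640.
\end{thebibliography}

\end{document}
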